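\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{A.}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gain}{gain}

\title{\LARGE \bf On Robustness to Unsynchronized Step Sizes in Empirical Centroid Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Centroid Fictitious Play (ECFP) is a variant of Fictitious Play (FP) in which players respond to class averages of the empirical distributions. In identical-interest games it is known to learn equilibria under vanishing best-response errors and any vanishing, non-summable step-size sequence, provided that all players share that sequence. In this paper each player has her own sequence, and no relation between the sequences is imposed. We prove that ECFP still learns equilibria unless some group of players can both run ahead of the others and change the others' incentives by moving along a continuum of its own equilibria. This contains the known theorem. It also shows that in almost every game the centroid converges to a single equilibrium under \emph{all} such step sizes, provided that there is only one class or that every class has more members than the dimension of the centroid space. The bound on the class sizes is exact when private preferences over actions are allowed, and the conclusion fails for classical FP. We also characterize the step sizes that work in every game, and the games in which all step sizes work.
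\end{abstract}

\section{Introduction}
A learning rule for a large multi-agent system should require little coordination among the agents. In Fictitious Play (FP) \cite{brown}, each player best responds to the empirical distributions of all her opponents, and in games with identical interests these distributions approach the set of Nash equilibria \cite{monderer}. Empirical Centroid FP (ECFP) \cite{ecfp} needs less information. Interchangeable players are grouped into classes, and only the average of the empirical distributions in each class, called its centroid, has to be known.

Swenson, Kar and Xavier \cite{source}, building on \cite{leslie06,bhs}, proved that ECFP is robust in identical-interest games. The empirical distributions approach the set of mean-centric equilibria (MCE), and the centroid approaches the set of symmetric Nash equilibria (SNE), whenever the best-response errors vanish and the step sizes satisfy $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. One form of coordination remains in that theorem: in every round, all players take a step of the same size. This excludes two natural scenarios:\\
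(i) Players discount their past actions differently, e.g., with step sizes $t^{-\rho_i}$ for different exponents $\rho_i\in(0,1]$.\\
(ii) Players are active at unrelated times, and some of them are idle for arbitrarily long periods.

The available results on unequal step sizes restrict how the players' clocks are related. The closest is that of Swenson, Kar, Xavier and Leslie \cite{skxl}, who extend \cite{source} to a general family of FP-type algorithms. Their main theorem uses one shared sequence, and they reduce asynchronous FP to it under a synchronization condition. Asynchronous stochastic approximation \cite{borkar98,perkins}, applied to identical-interest stochastic games in \cite{baudin}, relies on relative update rates that are bounded below on average. Player-dependent rates are treated for zero-sum stochastic games in \cite{sayin}, under a condition on their ratios. Multiple-timescale methods \cite{borkar97,leslie03} allow the ratios to vanish, but they need a fixed hierarchy of speeds and a unique, globally attracting response of the fast players to the slow ones. ECFP may also be viewed as a block Frank--Wolfe method. The nonconvex analysis of that method in \cite{braun} uses step sizes computed from the objective, and updates every block at bounded intervals.

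Our main result (Theorem~\ref{thm_main}) is a convergence theorem in which every player has her own vanishing, non-summable step-size sequence. We call a group of players \emph{leading} if its members can make progress while everyone else is nearly frozen. We call it \emph{rigid} if it cannot change the incentives of outsiders by moving continuously among its own equilibria. ECFP converges whenever every leading group is rigid. A shared sequence has no leading group, so the theorem of \cite{source} is a special case.

We then show (Theorem~\ref{thm_generic}) that in almost every game \emph{all} groups are rigid, provided that there is one class or that the classes are large. These are the settings for which ECFP was designed, and in them the players' clocks need not be related at all. Classical FP lacks this property already in $2\times2$ coordination games. The difference is that a player in ECFP contributes to the centroid to which she responds, so her own motion tends to break her indifference. Converse statements are given in Theorem~\ref{thm_converse}.

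Some of the ideas have precedents. Powell \cite{powell} showed that ties within a block can make coordinate methods cycle, and rigidity plays a role similar to the uniqueness assumptions used to exclude such cycles, e.g., in \cite{tseng}. Our potential is the Lyapunov function of \cite{source} with a linear term added. For the use of semialgebraic geometry to obtain chain rules and Sard-type properties in stochastic approximation, see \cite{davis}.

Section~\ref{sec_prelim} fixes the notation, and Section~\ref{sec_main} defines the process and states the results. Section~\ref{sec_sa} collects the geometric tools. Section~\ref{sec_limit} proves the convergence theorem, Section~\ref{sec_converse} proves the converses, and Section~\ref{sec_generic} treats generic and concave games. Section~\ref{sec_concl} concludes.

\section{Preliminaries}
\label{sec_prelim}
\subsection{Games and Notation}
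The set of players is $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has a finite action set $Y_i$ with at least two elements, labeled $1,2,\dots$, and a utility function $u_i:\prod_jY_j\to\mathbb R$. Her mixed strategies form the simplex $\Delta_i\subset\mathbb R^{Y_i}$, with vertices $e_\alpha$, $\alpha\in Y_i$, and tangent space $T_i=\{v\in\mathbb R^{Y_i}:\sum_\alpha v(\alpha)=0\}$. Let $\Delta^n=\prod_i\Delta_i$.

For $S\subseteq N$ we write $p_S=(p_i)_{i\in S}$ and $p_{-S}=p_{N\setminus S}$, and likewise for other tuples. An empty tuple is the zero vector. A \emph{coalition} is a nonempty proper subset of $N$. Norms and distances $d(\cdot,\cdot)$ are Euclidean, and gradients are taken in tangent spaces.

Let $\mathcal C=\{C_1,\dots,C_m\}$ be a partition of $N$ into classes, where all members of $C_k$ have the same action set $Y^k$. Let $\mathcal U$ be the vector space of functions $u:\prod_jY_j\to\mathbb R$ that are unchanged when two members of a class exchange their actions. We assume:
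\begin{assumption}
\label{a_game}
There are $u\in\mathcal U$ and $\theta_i\in\mathbb R^{Y_i}$, $i\in N$, such that $u_i(y)=u(y)+\theta_i(y_i)$.
\end{assumption}
The \emph{private terms} $\theta_i$ may differ within a class. The identical-interest games of \cite{source} are those with $\theta=0$. The multilinear extension of $u$ is denoted by $U$.

\subsection{Centroids and Equilibria}
For $p\in\Delta^n$, the $k$-th centroid is $\bar p^k=|C_k|^{-1}\sum_{i\in C_k}p_i$. The profile $\bar p$ assigns $\bar p^k$ to every member of $C_k$. We identify $\bar p$ with the point $(\bar p^1,\dots,\bar p^m)$ of the \emph{centroid space} $X$, the product of the simplices over $Y^1,\dots,Y^m$. Its tangent space is written $T=\prod_kT^k$, and its dimension is
\[
D:=\sum_{k=1}^m(|Y^k|-1).
\]
Note that $D$ does not depend on the number of players. Define $F(\bar p):=U(\bar p)$. By Lemma~\ref{lem_poly} (see appendix), $u\mapsto F$ is a linear isomorphism from $\mathcal U$ onto the space $\mathcal P$ of polynomials on the affine hull of $X$ that have degree at most $|C_k|$ in the $k$-th centroid, for each $k$.

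The \emph{incentive vector} $\pi_i(p)\in T_i$ of player $i$ is defined by
\[
\langle\pi_i(p),v\rangle=U(v,\bar p_{-i})+\langle\theta_i,v\rangle,\qquad v\in T_i.
\]
A maximizer of $\langle\pi_i(p),\cdot\rangle$ over $\Delta_i$ is a best response to $\bar p_{-i}$; we call it a \emph{best response at $p$}. The \emph{regret} of player $i$ is
\[
g_i(p):=\max_{a\in\Delta_i}\langle\pi_i(p),a-p_i\rangle\ \ge0.
\]
For $S\subseteq N$ and $b\in\prod_{j\notin S}\Delta_j$, let
\[
E_S:=\{p\in\Delta^n: g_i(p)=0\ \ \forall i\in S\},\qquad E_S(b):=\{p\in E_S:p_{-S}=b\}.
\]
Thus $E_S(b)$ consists of the equilibria of the players in $S$ when the other players are held at $b$. The set of mean-centric equilibria is $MCE:=E_N$. When $\theta=0$, $SNE$ denotes the set of Nash equilibria $p$ with $p=\bar p$.

The \emph{potential} is $W(p):=F(\bar p)+\sum_i\langle\theta_i,p_i\rangle$. By Lemma~\ref{lem_grad} (see appendix),
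\begin{equation}
\label{eq_grad}
\pi_i(p)=\nabla_iW(p)=|C_k|^{-1}\nabla_kF(\bar p)+\hat\theta_i,\qquad i\in C_k,
\end{equation}
where $\hat\theta_i$ is the orthogonal projection of $\theta_i$ onto $T_i$.

\section{Empirical Centroid Fictitious Play with Individual Step Sizes}
\label{sec_main}
The game is played in rounds $t=1,2,\dots$. Starting from any $q(1)\in\Delta^n$, the empirical distribution of player $i$ follows
\begin{equation}
\label{eq_update}
q_i(t+1)=q_i(t)+\gamma_{i,t}\big(a_i(t+1)-q_i(t)\big).
\end{equation}
The action $a_i(t+1)\in\Delta_i$ is an $\epsilon_t$-best response to $\bar q_{-i}(t)$, that is,
\begin{equation}
\label{eq_br}
\langle\pi_i(q(t)),a_i(t+1)-q_i(t)\rangle\ge g_i(q(t))-\epsilon_t.
\end{equation}
We assume:
\begin{assumption}
\label{a_step}
For each $i$, $\gamma_{i,t}\in[0,1]$, $\lim_{t\to\infty}\gamma_{i,t}=0$ and $\sum_t\gamma_{i,t}=\infty$.
\end{assumption}
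\begin{assumption}
\label{a_eps}
$\lim_{t\to\infty}\epsilon_t=0$.
\end{assumption}
We then call $\gamma=(\gamma_{i,t})$ a \emph{schedule} and $\{q(t)\}$ an \emph{ECFP process}. Classical FP corresponds to singleton classes.

Zero step sizes are allowed. For example, if each player averages her actions over the rounds in which she is active, then A.\ref{a_step} says only that everyone is active infinitely often. The convergence results hold path by path, so the schedule may be random or depend on the history of play. Vanishing errors in the players' estimates of the centroid can be absorbed into $\epsilon_t$.

A \emph{window} is an integer interval $I=[s,s']$ with $1\le s\le s'$. The time elapsed during $I$ on the clock of player $i$ is
\[
\sigma_i(I):=\sum_{t=s}^{s'-1}\gamma_{i,t},\qquad\text{and we put}\qquad\sigma_J(I):=\sum_{j\in J}\sigma_j(I).
\]
A \emph{window sequence} is a sequence $I_\ell=[s_\ell,s'_\ell]$ with $s_\ell\to\infty$.

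\begin{definition}
A coalition $S$ is \emph{leading} if there is a window sequence with $\sigma_{N\setminus S}(I_\ell)\to0$ and $\liminf_\ell\sigma_i(I_\ell)>0$ for all $i\in S$.
\end{definition}
\begin{definition}
A coalition $S$ is \emph{rigid} if, for every $b$, the map $\pi_{-S}$ takes only finitely many values on $E_S(b)$.
\end{definition}
The first property depends only on the schedule, and the second only on the game and the partition. Our main result combines them.

\begin{theorem}
\label{thm_main}
Assume A.\ref{a_game}--A.\ref{a_eps}, and suppose that every leading coalition is rigid. Then, for every ECFP process,\\
(i) $W(q(t))$ converges and $\lim_{t\to\infty}d(q(t),MCE)=0$;\\
(ii) if $\theta=0$, then $\lim_{t\to\infty}d(\bar q(t),SNE)=0$.
\end{theorem}

If $\gamma_{i,t}=\gamma_t$ for all $i$, no coalition is leading, and we recover \cite[Theorem 1]{source}. There is also no leading coalition when the ratios of the step sizes are bounded. We next turn to games in which the schedule does not matter.

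We say that \emph{ECFP learns MCE} for $(u,\theta,\gamma)$ if $d(q(t),MCE)\to0$ for every ECFP process, whatever the initial point and the vanishing errors. We call $u$ \emph{fully robust} if ECFP learns MCE for every $\theta$ and every schedule $\gamma$.

\begin{theorem}
\label{thm_generic}
Fix the players, the classes and the action sets.\\
(i) Suppose that $m=1$, or that $|C_k|>D$ for all $k$. Then every $u$ outside a closed Lebesgue null subset of $\mathcal U$ is fully robust. For such $u$, the centroid $\bar q(t)$ of every ECFP process converges to a single point, which belongs to $SNE$ if $\theta=0$.\\
(ii) Suppose that $m\ge2$ and $|C_k|\le D$ for some $k$. Then there is a nonempty open set of $u\in\mathcal U$ that are not fully robust.\\
(iii) For any class sizes, $u$ is fully robust if $F$ is concave on $X$.
\end{theorem}

Part (iii) covers every symmetric congestion game with nondecreasing costs, with all players in one class.\footnote{Take for $-u$ the potential of Rosenthal \cite{rosenthal}, which gives the same best responses. Then $-F(x)=\sum_e\mathbb E\sum_{h=1}^{B_e}c_e(h)$, where $c_e$ is the cost of resource $e$ and $B_e$ is binomial with parameters $n$ and $x_e$, the probability that $e$ is used under $x$. The number $x_e$ is linear in $x$. The second derivative of the $e$-th term in $x_e$ is $n(n-1)\mathbb E[c_e(B+2)-c_e(B+1)]\ge0$, where $B$ is binomial with parameters $n-2$ and $x_e$.} The last theorem shows in what sense the hypothesis of Theorem~\ref{thm_main} is necessary. Call a schedule \emph{ordered} if its step sizes are positive and every ratio $\gamma_{i,t}/\gamma_{j,t}$ has a limit in $[0,\infty]$. Power-law schedules are ordered.

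\begin{theorem}
\label{thm_converse}
Fix the players, the classes and the action sets.\\
(i) Let $D\ge2$ and let $\gamma$ be a schedule. ECFP learns MCE for $(u,0,\gamma)$ for every $u\in\mathcal U$ if and only if no coalition is leading.\\
(ii) Let $u\in\mathcal U$ and let $\gamma$ be ordered. ECFP learns MCE for $(u,\theta,\gamma)$ for every $\theta$ if and only if every leading coalition is rigid for every $\theta$.\\
(iii) A function $u\in\mathcal U$ is fully robust if and only if every coalition is rigid for every $\theta$.
\end{theorem}

As an illustration, let two players with two actions each receive $1$ if their actions agree and $0$ otherwise. With singleton classes, player 1 is indifferent whenever player 2 mixes equally. She can then move freely and change the incentives of player 2, so $\{1\}$ is not rigid. By Lemma~\ref{lem_fail} below, FP with vanishing errors can fail to approach equilibrium when $\gamma_{1,t}=t^{-2/3}$ and $\gamma_{2,t}=t^{-1}$. If the two players form one class, a player is indifferent only when the centroid is uniform. Both coalitions are then rigid, and ECFP converges under every schedule.

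The usual proof through a limiting differential inclusion does not apply directly to Theorem~\ref{thm_main}. When relative speeds may vanish, every profile at which a single player has zero regret is a rest point of that inclusion. Moreover, the errors of fast players may add up to much more than the gains of slow ones. We argue instead by downward induction on the set of players whose regret is bounded away from zero. Proposition~\ref{prop_main} shows that the clocks and the incentives of these players cannot change appreciably unless the potential rises. The remaining players are handled by a geometric fact, Lemma~\ref{lem_chain}, which needs no bound on the distance they travel.

\section{Semialgebraic Sets}
\label{sec_sa}
A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. The sets $E_S$ and $E_S(b)$ are semialgebraic. We use the following standard facts \cite{vdd}.

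\smallskip\noindent
(S1) The image of a semialgebraic map is semialgebraic, and the map has a semialgebraic right inverse on its image.\\
(S2) Let $f$ be a semialgebraic map on $Z$, and let $h\ge1$ be an integer. Then $Z$ is a finite disjoint union of connected embedded $C^h$ submanifolds, on each of which $f$ is $C^h$.\\
(S3) Let $f$ be a semialgebraic map and $h\ge0$ an integer. The set $B$ of points whose fiber has dimension $h$ is semialgebraic, and $\dim f^{-1}(B)=\dim B+h$ if $B\neq\emptyset$. An infinite semialgebraic set has dimension at least one. A semialgebraic set of less than full dimension has a Lebesgue null closure.
\smallskip

\begin{lemma}
\label{lem_env}
Let $S\subseteq N$ and $J=N\setminus S$. If $z$ is a $C^1$ curve in $E_S$, defined on an open interval, then $\frac{d}{dr}W(z(r))=\langle\pi_J(z(r)),\dot z_J(r)\rangle$.
\end{lemma}
\begin{proof}
Fix $r$ and $i\in S$. Since $g_i(z(r))=0$, the function $r'\mapsto\langle\pi_i(z(r)),z_i(r')\rangle$ has a maximum at $r'=r$. Hence $\langle\pi_i(z(r)),\dot z_i(r)\rangle=0$. Now use \eqref{eq_grad} and the chain rule.
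\end{proof}

The next lemma says that, within $E_S$, the players outside $S$ cannot advance in an improving direction without raising the potential. No continuity in the parameter is assumed.

\begin{lemma}
\label{lem_chain}
Let $S\subseteq N$, $J=N\setminus S$, $\lambda\in\prod_{j\in J}T_j$ and $\eta,\tau>0$. There is no family $\{p^v\}_{v\in(0,\tau)}\subseteq E_S$ with the following three properties:\\
(a) $\|\pi_J(p^v)-\lambda\|\le2\eta$ for all $v$;\\
(b) if $v<v'$, then $W(p^{v'})\le W(p^v)$ and $\langle\lambda,p_J^{v'}-p_J^v\rangle\ge4\eta\|p_J^{v'}-p_J^v\|$;\\
(c) the pairs $(p_J^v,W(p^v))$ are distinct.
\end{lemma}
\begin{proof}
Let $Z=\{p\in E_S:\|\pi_J(p)-\lambda\|\le2\eta\}$, and let $Z'$ be its image under $p\mapsto(p_J,W(p))$. By (S1) this map has a semialgebraic right inverse $\chi:Z'\to Z$. By (S2), $Z'$ is a finite union of $C^1$ submanifolds on which $\chi$ is $C^1$. Every $C^1$ curve in one of these manifolds lifts through $\chi$ to a $C^1$ curve in $Z$. By Lemma~\ref{lem_env}, every tangent vector $(\dot b,\dot w)$ of these manifolds therefore satisfies
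\begin{equation}
\label{eq_tangent}
\dot w\ge\langle\lambda,\dot b\rangle-2\eta\|\dot b\|.
\end{equation}

Suppose that the family exists. By (a) and (c), one of the manifolds, say $M$, contains uncountably many of the pairs $(p_J^v,W(p^v))$. An uncountable subset of a Euclidean space contains one of its own accumulation points. So some pair in $M$ is a limit of other pairs in $M$. Orient each of the corresponding secants from the smaller parameter to the larger, and normalize it. A subsequence converges to a unit tangent vector $(\dot b,\dot w)$ of $M$. By (b), $\dot w\le0$ and $\langle\lambda,\dot b\rangle\ge4\eta\|\dot b\|$. Then \eqref{eq_tangent} gives $0\ge\dot w\ge2\eta\|\dot b\|$. Hence $(\dot b,\dot w)=0$, a contradiction.
\end{proof}

\section{Limit Sets of ECFP}
\label{sec_limit}
In this section we fix an ECFP process satisfying the hypotheses of Theorem~\ref{thm_main}. By \eqref{eq_update},
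\begin{equation}
\label{eq_speed}
\|q_J(t')-q_J(t)\|\le\sqrt2\,\sigma_J([t,t']),\qquad t\le t',\ J\subseteq N.
\end{equation}
In particular, $f(q(t+1))-f(q(t))\to0$ for every continuous $f$ on $\Delta^n$.

For a window $I=[s,s']$, let
\[
\gain(I):=W(q(s'))-W(q(s)),\qquad\osc(f,I):=\max_{t,t'\in I}\|f(q(t))-f(q(t'))\|.
\]
The \emph{activity} of a set $J\subseteq N$ during $I$ is
\[
A_J(I):=\osc(W,I)+\sigma_J(I)+\osc(\pi_J,I).
\]
It is monotone in $J$ and in $I$, and subadditive for two windows that meet at an endpoint. Also, $A_J([t,t+1])\to0$. By \eqref{eq_speed} and the definition of regret, there is a constant $L$, depending only on the game, such that
\begin{equation}
\label{eq_oscg}
\osc(g_j,I)\le L\,A_J(I),\qquad j\in J.
\end{equation}

\begin{prop}
\label{prop_main}
Let $J\subseteq N$, possibly empty, and let $c>0$. Let $\{I_\ell\}$ be a window sequence such that $g_j(q(t))\ge c$ for all $j\in J$ and $t\in I_\ell$. If $\limsup_\ell\gain(I_\ell)\le0$, then $A_J(I_\ell)\to0$.
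\end{prop}
\begin{proof}
We use downward induction on $J$. Assume that the proposition holds, with every positive constant, for all strict supersets of $J$. For $J=N$ this assumption is empty. Put $S=N\setminus J$ and $\eta=c/10$. Call a window $I$ \emph{admissible} if $g_j(q(t))\ge c$ for all $j\in J$ and $t\in I$. Call it \emph{short} if it is admissible and $A_J(I)\le\eta$. Both properties pass to subwindows.

\smallskip
\emph{Step 1: the players in $S$ have vanishing regret at running minima of $W$.} Let $[s_\ell,t_\ell]$ be an admissible window sequence with
\begin{equation}
\label{eq_record}
W(q(t_\ell))\le\min_{s_\ell\le t\le t_\ell}W(q(t))+o(1),\qquad\liminf_\ell A_J([s_\ell,t_\ell])>0.
\end{equation}
We claim that $g_i(q(t_\ell))\to0$ for every $i\in S$.

Otherwise, along a subsequence, $g_i(q(t_\ell))\ge2c'$ for some $i\in S$ and $c'\in(0,c]$. Let $[r_\ell,t_\ell]$ be the longest final part of $[s_\ell,t_\ell]$ on which $g_i\ge c'$. Its gain is at most $o(1)$ by \eqref{eq_record}. The induction hypothesis therefore gives
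\[
A_J([r_\ell,t_\ell])\le A_{J\cup\{i\}}([r_\ell,t_\ell])\to0.
\]
By the second condition in \eqref{eq_record}, $r_\ell>s_\ell$ for large $\ell$. Hence $g_i(q(r_\ell-1))<c'$, and $g_i(q(r_\ell))\le c'+o(1)$. So $\osc(g_i,[r_\ell,t_\ell])\ge c'-o(1)$. This contradicts \eqref{eq_oscg} for $J\cup\{i\}$ and proves the claim.

\smallskip
\emph{Step 2: limit points of short windows.} Let $I_\ell=[s_\ell,s'_\ell]$ be a short window sequence. Passing to a subsequence, assume that $q(s_\ell)\to p^0$, and put $\lambda=\pi_J(p^0)$. For large $\ell$ and all $t\in I_\ell$ we have $\epsilon_t\le\eta$ and
\begin{equation}
\label{eq_near}
\|\pi_J(q(t))-\lambda\|\le2\eta.
\end{equation}
For such $t$ and $j\in J$, \eqref{eq_br} gives
\[
\langle\lambda_j,a_j(t+1)-q_j(t)\rangle\ge10\eta-\eta-2\sqrt2\,\eta\ge6\eta.
\]
Multiplying by $\gamma_{j,t}$, summing, and using \eqref{eq_speed}, we obtain for $t\le t'$ in $I_\ell$
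\begin{equation}
\label{eq_cone}
\langle\lambda,q_J(t')-q_J(t)\rangle\ge6\eta\,\sigma_J([t,t'])\ge4\eta\|q_J(t')-q_J(t)\|.
\end{equation}

Now let $h_\ell(t)$, $t\in I_\ell$, be one of the three quantities
\[
W(q(s_\ell))-W(q(t)),\qquad\sigma_J([s_\ell,t]),\qquad\|\pi_J(q(t))-\pi_J(q(s_\ell))\|.
\]
Suppose that $\max_{I_\ell}h_\ell\ge\tau>0$ for all $\ell$. For $v\in(0,\tau)$, let $t_\ell(v)$ be the first time in $I_\ell$ at which $h_\ell\ge v$. Then $t_\ell(v)$ is nondecreasing in $v$, and
\[
h_\ell(t_\ell(v))\to v,\qquad A_J([s_\ell,t_\ell(v)])\ge v.
\]
Let $p^v$ be the limit of $q(t_\ell(v))$ along a free ultrafilter on the indices $\ell$, the same for all $v$.\footnote{The ultrafilter only serves to choose uncountably many limit points consistently. Any finitely many of the $p^v$ are limits along a common subsequence, so non-strict inequalities pass to them.} By \eqref{eq_near} and \eqref{eq_cone}, the family $\{p^v\}$ satisfies property (a) of Lemma~\ref{lem_chain} and the second inequality in (b). By Step 1, $p^v\in E_S$ whenever the times $t_\ell(v)$ satisfy the first condition in \eqref{eq_record}.

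\smallskip
\emph{Step 3: every short window sequence has $\liminf_\ell\gain(I_\ell)\ge0$.} Otherwise Step 2 applies, along a subsequence, with $h_\ell(t)=W(q(s_\ell))-W(q(t))$. The time $t_\ell(v)$ minimizes $W(q(\cdot))$ on $[s_\ell,t_\ell(v)]$, so $p^v\in E_S$. Since $W(p^v)=W(p^0)-v$, the family has all three properties in Lemma~\ref{lem_chain}. This is impossible.

\smallskip
\emph{Step 4: the proposition holds for short windows.} Let $\{I_\ell\}$ be a short window sequence with $\limsup_\ell\gain(I_\ell)\le0$. We treat the three terms of $A_J(I_\ell)$ in turn.

For any choice of $t_\ell\in I_\ell$, Step 3 applies to both $[s_\ell,t_\ell]$ and $[t_\ell,s'_\ell]$. Their gains add up to $\gain(I_\ell)$, so both tend to zero. Thus $\osc(W,I_\ell)\to0$. Consequently, every family obtained from these windows by Step 2 lies in $E_S$ and has $W(p^v)=W(p^0)$.

Suppose that $\sigma_J(I_\ell)\not\to0$. Apply Step 2, along a subsequence, with $h_\ell(t)=\sigma_J([s_\ell,t])$. By \eqref{eq_cone}, $\langle\lambda,p_J^{v'}-p_J^v\rangle\ge6\eta(v'-v)$ for $v<v'$, so the points $p_J^v$ are distinct. This again contradicts Lemma~\ref{lem_chain}. Thus $\sigma_J(I_\ell)\to0$.

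Suppose that $\osc(\pi_J,I_\ell)\not\to0$. In particular, $J\ne\emptyset$. Pass to a subsequence on which this oscillation is bounded away from zero and every $\sigma_i(I_\ell)$ has a limit in $[0,\infty]$. Let $R$ be the set of players whose limit is positive. By the preceding paragraph, $R\subseteq S$. Apply Step 2 with $h_\ell(t)=\|\pi_J(q(t))-\pi_J(q(s_\ell))\|$. Then $p^v\in E_S\subseteq E_R$, and $p^v_{-R}=p^0_{-R}$ by \eqref{eq_speed}. Moreover, $\|\pi_J(p^v)-\lambda\|=v$. Hence $\pi_{-R}$ takes infinitely many values on $E_R(p^0_{-R})$, which also shows that $R\neq\emptyset$. So $R$ is a leading coalition that is not rigid, contrary to hypothesis. Thus $A_J(I_\ell)\to0$.

\smallskip
\emph{Step 5: general windows.} There are $\rho>0$ and $t_0$ such that every short window that starts after $t_0$ and has activity at least $\eta/2$ has gain at least $\rho$. Indeed, a sequence of counterexamples with $\rho=1/\ell$ and $t_0=\ell$ would contradict Step 4.

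Let $\{I_\ell\}$ be as in the proposition, and suppose that infinitely many $I_\ell$ are not short. Cut each of these into consecutive pieces that share endpoints, ending a piece as soon as its activity reaches $\eta/2$. There is at least one complete piece. The remainder, which may be a single round, has activity less than $\eta/2$. Since $A_J([t,t+1])\to0$, all pieces are short when $\ell$ is large. Each complete piece then gains at least $\rho$, and by Step 3 the remainder gains at least $-o(1)$. This contradicts $\limsup_\ell\gain(I_\ell)\le0$. So $I_\ell$ is short for all large $\ell$, and Step 4 completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}
If $W(q(t))$ did not converge, there would be a window sequence with $\gain(I_\ell)\le-\tau<0$. This contradicts Proposition~\ref{prop_main} with $J=\emptyset$. So $W(q(t))$ converges, and $\gain(I_\ell)\to0$ for every window sequence.

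Suppose that $g_i(q(s_\ell))\ge3c>0$ for some $i$ and some $s_\ell\to\infty$. Let $s'_\ell$ be the first time $t>s_\ell$ at which $g_i(q(t))<2c$ or $\sigma_i([s_\ell,t])\ge1$. It exists by A.\ref{a_step}. For large $\ell$ we have $g_i\ge c$ throughout $I_\ell=[s_\ell,s'_\ell]$. Proposition~\ref{prop_main} with $J=\{i\}$, together with \eqref{eq_oscg}, gives $\sigma_i(I_\ell)\to0$ and $\osc(g_i,I_\ell)\to0$. This contradicts the choice of $s'_\ell$.

Thus $g_i(q(t))\to0$ for all $i$, and (i) follows by compactness. If $\theta=0$, the linear map $p\mapsto\bar p$ sends $MCE$ into $SNE$ by Lemma~\ref{lem_grad}. This gives (ii). \qed

\section{Necessity of the Conditions}
\label{sec_converse}
All our counterexamples come from one construction. Some players repeatedly leave an equilibrium and return to it, while the players whose regret this raises are nearly frozen.

\begin{lemma}
\label{lem_fail}
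Assume A.\ref{a_game} and A.\ref{a_step}. Let $P,J\subseteq N$ be disjoint and nonempty, and put $\mu_t=\min_{i\in P}\gamma_{i,t}$. Suppose that some window sequence satisfies
\[
\sigma_J(I_\ell)\to0,\qquad\liminf_\ell\sum_{t=s_\ell}^{s'_\ell-1}\mu_t>0.
\]
Let $z:[0,r_0]\to E_{N\setminus J}$, $r_0>0$, be a $C^1$ curve such that $z_i$ is constant for $i\notin P$ and has constant support for $i\in P$. Suppose that $z(r)\in MCE$ if and only if $r=0$. Then there is an ECFP process with this schedule, with pure actions and vanishing errors, for which $d(q(t),MCE)\not\to0$.
\end{lemma}
\begin{proof}
The curve is Lipschitz, and its nonzero coordinates are bounded away from zero. Hence there is $\kappa>0$ such that, whenever $\delta>0$ and $|r'-r|\le\kappa\delta$,
\begin{equation}
\label{eq_action}
z_i(r)+\delta^{-1}\big(z_i(r')-z_i(r)\big)
\end{equation}
is a probability vector carried by the support of $z_i(r)$.

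Pass to a subsequence of disjoint windows with $\sum_\ell\sigma_J(I_\ell)<\infty$. Since $\mu_t\to0$, each late window splits into two parts on which the sums of $\mu_t$ are bounded away from zero. So there are $r_1\in(0,r_0]$ and a sequence $r(t)\in[0,r_1]$ with $|r(t+1)-r(t)|\le\kappa\mu_t$ that vanishes outside the windows and at their endpoints, and that equals $r_1$ at some time in every late window.

Let $q(1)=z(0)$. A player $i\notin J$ plays \eqref{eq_action} with $r=r(t)$, $r'=r(t+1)$ and $\delta=\gamma_{i,t}$, or plays $q_i(t)$ if $\gamma_{i,t}=0$. Then $q_i(t)=z_i(r(t))$ for all $t$. A player $j\in J$ plays $z_j(0)$ if $r(t)=0$, and otherwise plays any best response at $z(r(t))$. Thus every player's action in round $t+1$ is a best response at $z(r(t))$. For $j\in J$,
\[
\|q_j(t+1)-z_j(0)\|\le(1-\gamma_{j,t})\|q_j(t)-z_j(0)\|+\sqrt2\,\gamma_{j,t}\mathbf 1\{r(t)>0\}.
\]
The last term is summable and $\sum_t\gamma_{j,t}=\infty$, so $q_j(t)\to z_j(0)$. Therefore $\|q(t)-z(r(t))\|\to0$.

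By Lemma~\ref{lem_pure} (see appendix), this remains true after each action is replaced by a suitable pure action in its support. These pure actions are still best responses at $z(r(t))$. Since each $\pi_i$ is uniformly continuous, \eqref{eq_br} holds with $\epsilon_t\to0$. Finally, $z(r_1)$ is a limit point of the process and lies outside the closed set $MCE$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_converse}}
In all three parts, sufficiency follows from Theorem~\ref{thm_main}. We prove necessity.

\emph{Proof of (i).} Let $S$ be leading and $J=N\setminus S$. We choose $i\in S$ and $j\in J$, and define a curve $z$ on $[0,\frac14]$. Let $z_i(r)=(\frac12+r)e_1+(\frac12-r)e_2$, and let all players other than $i$ and $j$ play $e_1$. The constant strategy $z_j$ is specified below, and $x_*$ denotes the centroid of $z(0)$. By Lemma~\ref{lem_poly}, it suffices to specify $F\in\mathcal P$.

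If $m\ge2$, we can take $i\in C_k$ and $j\in C_{k'}$ with $k\ne k'$, since otherwise all players would be in one class. Put $z_j=e_2$ and
\[
F(x)=\big(x^k(1)-x_*^k(1)\big)\big(x^{k'}(1)-x_*^{k'}(1)\big).
\]
Along $z$, all players outside $C_{k'}$ are indifferent among all their actions. The members of $C_{k'}$ are indifferent at $r=0$ and strictly prefer action $1$ for $r>0$.

If $m=1$, there are at least three actions, because $D\ge2$. Take any $i\in S$ and $j\in J$, and put $z_j=e_3$ and
\[
F(x)=-\big(x(1)-x_*(1)\big)\big(x(3)-x_*(3)\big).
\]
Along $z$, all actions other than $3$ are best responses, and action $3$ is a best response only at $r=0$.

In both cases only player $j$ has positive regret, and she has it exactly when $r>0$. Lemma~\ref{lem_fail} applies with $P=\{i\}$.

\emph{Proof of (ii).} Let $S$ be a leading coalition that is not rigid for some $\theta$, and let $J=N\setminus S$. Choose $b$ such that $\pi_J$ takes infinitely many values on $E_S(b)$. Split $E_S(b)$ according to the supports of the strategies, and apply (S2) to each part. On one of the resulting connected manifolds $\pi_J$ is not constant. Hence there are a $C^1$ curve $z$ in $E_S(b)$, defined near $0$ and with constant supports, and a player $j\in J$ such that
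\[
w:=\tfrac{d}{dr}\pi_j(z(r))\big|_{r=0}\neq0.
\]

Change the private terms of the players in $J$ so that $\pi_J(z(0))=0$. This affects neither $E_S(b)$ nor $w$, and now $z(0)\in MCE$. As $w$ is a nonzero element of $T_j$, some $a\in\Delta_j$ has $\langle w,a-b_j\rangle\ne0$. Reversing the curve if necessary, we may assume that this number is positive. Then, for small $r>0$,
\[
g_j(z(r))\ge r\langle w,a-b_j\rangle+o(r)>0.
\]
Since $\gamma$ is ordered, there are $i_0\in S$ and $c>0$ such that $\min_{i\in S}\gamma_{i,t}\ge c\,\gamma_{i_0,t}$ for large $t$. So Lemma~\ref{lem_fail} applies with $P=S$ and with the windows that make $S$ leading.

\emph{Proof of (iii).} Given a coalition $S$, let $\gamma_{i,t}=t^{-2/3}$ for $i\in S$ and $\gamma_{i,t}=t^{-1}$ otherwise. This schedule is ordered, and the windows $[\ell,\ell+\lceil\ell^{2/3}\rceil]$ show that $S$ is leading. Now apply (ii). \qed

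\section{Fully Robust Games}
\label{sec_generic}
Let $\mathcal V$ be the finite family of nonzero subspaces of $T$ that are spanned by vectors of the form $e_\alpha-e_\beta\in T^k$, $1\le k\le m$. For $V\in\mathcal V$, let $\nabla_VF$ be the orthogonal projection of $\nabla F$ onto $V$. Call $F\in\mathcal P$ \emph{nondegenerate} if the set
\begin{equation}
\label{eq_fiber}
\{x\in X\cap(x_0+V):\nabla_VF(x)=w\}
\end{equation}
is finite for all $V\in\mathcal V$, $x_0\in X$ and $w\in V$.

\begin{lemma}
\label{lem_finite}
If $F$ is nondegenerate, then $\{\bar p:p\in E_S(b)\}$ is finite for all $\theta$, all $S\subseteq N$ and all $b$. In particular, every coalition is rigid for every $\theta$.
\end{lemma}
\begin{proof}
It suffices to consider the profiles in $E_S(b)$ with prescribed supports $B_i$, $i\in S$. Let $V$ be spanned by the vectors $e_\alpha-e_\beta\in T^k$ with $\alpha,\beta\in B_i$, $i\in S\cap C_k$ and $1\le k\le m$. The centroids of these profiles lie in one coset of $V$, so we are done if $V=0$. Player $i$ is indifferent among the actions in $B_i$. By \eqref{eq_grad},
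\[
\langle\nabla_kF(\bar p),e_\alpha-e_\beta\rangle=|C_k|\big(\theta_i(\beta)-\theta_i(\alpha)\big)
\]
for each of the spanning vectors. This determines $\nabla_VF(\bar p)$, so the centroids lie in a set of the form \eqref{eq_fiber}. Rigidity follows because $\pi_j(p)$ depends only on $\bar p$.
\end{proof}

The next lemma concerns all cosets and all values $w$ at once, so Sard's theorem is not enough. For large classes we count the dimensions of jets, in the manner of Thom's transversality theorem.

\begin{lemma}
\label{lem_generic}
If $m=1$, or if $|C_k|>D$ for all $k$, then the degenerate polynomials lie in a closed Lebesgue null subset of $\mathcal P$.
\end{lemma}
\begin{proof}
It suffices to treat one $V\in\mathcal V$. Let $r=\dim V$. Choose affine coordinates $(\xi,\zeta)\in\mathbb R^r\times\mathbb R^{D-r}$ in which the cosets of $V$ are the sets where $\zeta$ is constant. On the set \eqref{eq_fiber}, both $\zeta$ and $\nabla_\xi F$ are constant.

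\emph{One class.} Here $\mathcal P$ consists of all polynomials of degree at most $n$. Let $F_n(\xi)$ be the part of $F$ that is homogeneous of degree $n$ in $\xi$. It does not depend on $\zeta$. For fixed $\zeta$, prescribing $\nabla_\xi F$ gives $r$ equations in $\xi$ of degree at most $n-1$, whose parts of degree $n-1$ are the forms $\partial F_n/\partial\xi_h$, $1\le h\le r$.

The resultant of these forms is a polynomial in the coefficients of $F$, and it vanishes exactly when the forms have a common zero in $\mathbb C^r\setminus\{0\}$ \cite[Ch.~3]{clo}. It is nonzero for $F=\sum_h\xi_h^n$, so its zero set is closed and null. Outside that set, the homogenized equations have no solution at infinity. A complex projective variety of positive dimension meets every hyperplane, so the equations have finitely many solutions.

\emph{Large classes.} If the set \eqref{eq_fiber} is infinite, then by (S2) it contains a $C^{D+1}$ arc parametrized by one of the coordinates $\xi_h$. The $r$ cases are alike, so take $h=1$. Let $\mathcal J$ be the space of curves
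\[
c(s)=x+\big(s,c_2(s),\dots,c_r(s),0,\dots,0\big),
\]
where $x\in\mathbb R^D$ and each $c_h$ is a polynomial of degree at most $D$ with $c_h(0)=0$. Then $\dim\mathcal J=D+(r-1)D=rD$. Consider the algebraic set
\[
\mathcal Z=\big\{(c,F)\in\mathcal J\times\mathcal P:\ \nabla_\xi F(c(s))=\nabla_\xi F(c(0))+O(s^{D+1})\big\}.
\]
For fixed $c$, this imposes $rD$ linear conditions on $F$, one for each coefficient of $s,\dots,s^D$ in each component.

These conditions are independent. To see this, move the origin to $x$, and let $f_1,\dots,f_r$ be any polynomials in one variable. Choose a polynomial $H$ with $H'=f_1+\sum_{h\ge2}f_hc_h'$, and put
\[
G(\xi)=H(\xi_1)+\sum_{h=2}^rf_h(\xi_1)\big(\xi_h-c_h(\xi_1)\big).
\]
Then $\nabla_\xi G(c(s))=(f_1(s),\dots,f_r(s))$. Deleting the monomials of $G$ of degree greater than $D+1$ changes this vector only by $O(s^{D+1})$. What remains of $G$ belongs to $\mathcal P$, because $D+1\le|C_k|$ for all $k$. So the $rD$ coefficients can be prescribed arbitrarily.

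By (S3), it follows that $\dim\mathcal Z=rD+(\dim\mathcal P-rD)=\dim\mathcal P$. Now let $F$ admit an arc as above. At each point of the arc, its Taylor polynomial of order $D$ is a curve $c\in\mathcal J$ with $(c,F)\in\mathcal Z$. Hence the projection $\mathcal Z\to\mathcal P$ has an infinite fiber over $F$. By (S3), the polynomials with an infinite fiber form a semialgebraic set of dimension at most $\dim\mathcal P-1$. Its closure is null.
\end{proof}

\subsection{Proof of Theorem \ref{thm_generic}}
\emph{Proof of (i).} By Lemmas~\ref{lem_generic} and~\ref{lem_poly}, $F$ is nondegenerate for all $u$ outside a closed null set. Such a $u$ is fully robust by Lemma~\ref{lem_finite} and Theorem~\ref{thm_main}. Lemma~\ref{lem_finite} with $S=N$ shows that $\{\bar p:p\in MCE\}$ is finite. The sequence $\bar q(t)$ approaches this set and has vanishing increments, so it converges to one of its points. If $\theta=0$, that point is in $SNE$ by Lemma~\ref{lem_grad}.

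\emph{Proof of (ii).} Say $\nu:=|C_1|\le D$, and fix $i\in C_1$ and $j\in C_2$. Let $p^0$ be the profile in which $i$ plays $\frac12(e_1+e_2)$ and everyone else mixes uniformly. Choose coordinates $(\xi,\zeta_1,\dots,\zeta_{D-1})$ centered at $\bar p^0$, using a basis of $T$ made up of bases of the spaces $T^k$. Let $\xi$ correspond to $e_1-e_2\in T^1$, and let $\zeta_1$ correspond to a vector of $T^2$. Every $F\in\mathcal P$ has the form $\sum_{h=0}^\nu f_h(\zeta)\xi^h$, and $\mathcal P$ contains
\[
F_0=\zeta_1\xi^\nu+\sum_{h=2}^{\nu-1}\zeta_h\xi^h.
\]

Let $F$ be close to $F_0$. We claim that there is $\zeta^*$ close to $0$ such that $F(\cdot,\zeta^*)$ is affine. If $\nu=1$, take $\zeta^*=0$. If $\nu\ge2$, then for $F_0$ we have $(f_\nu,f_2,\dots,f_{\nu-1})=(\zeta_1,\dots,\zeta_{\nu-1})$, and the claim follows from the implicit function theorem.

There is a profile $b$ of the players other than $i$ such that $(p_i^0,b)$ has centroid $(0,\zeta^*)$. For $\nu=1$ take $b=p^0_{-i}$. For $\nu\ge2$, every class contains a player other than $i$, and her uniform strategy can be adjusted slightly in any direction.

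Keep $b$ fixed and let $p_i$ move along the edge $[e_1,e_2]$. Only $\xi$ changes, so by \eqref{eq_grad} the number $\langle\pi_i,e_1-e_2\rangle$ is constant. Choose $\theta_i$ so that this number is zero and so that all other actions are worse than actions $1$ and $2$ along the edge. Then all these profiles lie in $E_{\{i\}}(b)$. On the other hand, $\frac{\partial F}{\partial\zeta_1}(\xi,\zeta^*)$ is a polynomial in $\xi$ whose coefficient of $\xi^\nu$ is close to $1$. Hence $\pi_j$ takes infinitely many values on $E_{\{i\}}(b)$. So $\{i\}$ is not rigid for this $\theta$, and $u$ is not fully robust by Theorem~\ref{thm_converse}(iii).

\emph{Proof of (iii).} We use the fact that the gradient is constant on the solution set of a smooth convex program \cite{mangasarian}, and include the short argument. The function $W$ is concave on $\Delta^n$ for every $\theta$. By \eqref{eq_grad}, $E_S(b)$ is the set of maximizers of $W$ subject to $p_{-S}=b$. Let $p,p'\in E_S(b)$ and $v=p'-p$. Then $W$ is constant on the segment $[p,p']$. At each point of the segment, the Hessian $H$ of $W$ on $\prod_iT_i$ is negative semidefinite and satisfies $\langle v,Hv\rangle=0$, so $Hv=0$. Therefore $\nabla W(p)=\nabla W(p')$. Every coalition is thus rigid, and Theorem~\ref{thm_main} applies. \qed

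\section{Conclusions}
\label{sec_concl}
The robustness of ECFP does not depend on a shared step-size sequence. With individual step sizes, learning can fail only if a leading coalition can change the incentives of the other players while remaining in equilibrium itself. With one class, or with classes larger than the dimension of the centroid space, this is impossible in almost every game. Each player may then choose her own vanishing, non-summable step sizes without regard to the others.

The results are asymptotic and give no rate. For a single utility function and a single schedule, we have proved the necessity of rigidity only when the schedule is ordered and the private terms may vary. The sharpness of the bound $|C_k|>D$ also uses private terms. We do not know whether smaller classes suffice for almost every game when $\theta=0$.

\section*{Appendix}
\begin{lemma}
\label{lem_poly}
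The map $u\mapsto F$ is a linear isomorphism from $\mathcal U$ onto $\mathcal P$.
\end{lemma}
\begin{proof}
An element of $\mathcal U$ is an arbitrary function of the counts $n_{k,\alpha}$ of members of $C_k$ who play $\alpha$. In the expansion of $F(x)$, the coefficient of $\prod_{k,\alpha}x^k(\alpha)^{n_{k,\alpha}}$ is the corresponding value of $u$ times a product of multinomial coefficients. So $\mathcal U$ is isomorphic to the space of polynomials that are homogeneous of degree $|C_k|$ in $x^k$ for each $k$. Restriction to the affine hull of $X$ maps this space bijectively onto $\mathcal P$. The inverse is homogenization in each $x^k$ by means of $\sum_\alpha x^k(\alpha)$.
\end{proof}

The second assertion of the next lemma is contained in \cite{source}.

\begin{lemma}
\label{lem_grad}
Identity \eqref{eq_grad} holds. If $\theta=0$ and $p\in MCE$, then $\bar p\in SNE$.
\end{lemma}
\begin{proof}
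Let $i\in C_k$ and $v\in T^k$. By permutation invariance, $U(v,\bar p_{-j})$ is the same for all $j\in C_k$. Multilinearity then gives
\[
\langle\nabla_kF(\bar p),v\rangle=\sum_{j\in C_k}U(v,\bar p_{-j})=|C_k|\,U(v,\bar p_{-i}).
\]
Adding $v$ to $p_i$ adds $v/|C_k|$ to $\bar p^k$, and \eqref{eq_grad} follows.

If $\theta=0$, then $\pi_j(p)=\pi_i(\bar p)$ for all $i,j\in C_k$. Hence $g_i(\bar p)=|C_k|^{-1}\sum_{j\in C_k}g_j(p)$, which vanishes for $p\in MCE$. Since $\bar p$ is its own centroid, it is a Nash equilibrium.
\end{proof}

\begin{lemma}
\label{lem_pure}
Let $q_i(t)$ follow \eqref{eq_update} under A.\ref{a_step}. There are pure actions $a_i'(t+1)$ in the supports of the $a_i(t+1)$ such that the sequence $q_i'(t)$ they generate from $q_i'(1)=q_i(1)$ satisfies $\|q_i'(t)-q_i(t)\|\to0$.
\end{lemma}
\begin{proof}
Let $\delta(t)=q_i'(t)-q_i(t)$. The numbers $\langle\delta(t),e_\alpha-a_i(t+1)\rangle$ have mean zero when $\alpha$ is drawn from $a_i(t+1)$. So one of them, with $\alpha$ in the support, is nonpositive. Take $a_i'(t+1)=e_\alpha$ for this $\alpha$. Then
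\[
\|\delta(t+1)\|^2\le(1-\gamma_{i,t})\|\delta(t)\|^2+2\gamma_{i,t}^2.
\]
Iterating from a time $s$ and using $\sum_t\gamma_{i,t}=\infty$ gives $\limsup_t\|\delta(t)\|^2\le2\sup_{t\ge s}\gamma_{i,t}$. Now let $s\to\infty$.
\end{proof}

\end{document}
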